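\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\bA{{\bf A}}
\def\bB{{\bf B}}
\def\bC{{\bf C}}
\def\bM{{\bf M}}
\def\bW{{\bf W}}
\def\prob{\mathrm{Prob}}
\def\eps{\varepsilon}
\def\df{\delta_{\mathrm{fail}}}

\title{A short proof that thresholded SVD learns topics\\ from dominant admixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a topic model, each document draws its words from its own mixture of a few unknown distributions. Bansal, Bhattacharyya and Kannan showed that their algorithm TSVD recovers these distributions with bounded $l_1$ error when documents have dominant topics and topics have catchwords. Their proof goes through random matrix theory and the Kumar--Kannan theorem on $k$-means.

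We give a short proof whose only probabilistic tool is the Chernoff bound. The main observation is that thresholding makes almost all documents with the same dominant topic \emph{identical}, after which clustering is easy to analyze. The assumptions and the error bound are unchanged, and fewer documents suffice: two terms of the sample complexity are replaced by their square roots, and the third loses a factor $1/\delta^2$. One constant of the algorithm has to be capped in an extreme range of the parameters. This excludes no topic model, and we show that the original statement is false without a cap.
\end{abstract}

\section{Introduction}
A topic model explains a text corpus by a small number of distributions over the vocabulary, called topics. Fitting such a model is hard in the worst case \cite{AGM}, so recovery guarantees rest on structural assumptions. Bansal, Bhattacharyya and Kannan \cite{BBK} assume that every document has a \emph{dominant topic}, that a few documents are nearly pure, and that every topic has \emph{catchwords}, which it uses more often than any other topic does. Their algorithm TSVD thresholds the word frequencies, clusters the documents by SVD and $k$-means, reads the catchwords off the clusters, and averages the documents richest in catchwords. Its total $l_1$ error does not depend on the size of the vocabulary.

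The analysis in \cite{BBK} takes more than a dozen lemmas. It also imports a spectral norm bound for random matrices \cite{V}, the convergence of Lloyd's algorithm under the proximity condition \cite{KK}, and the bounded differences inequality.

\paragraph{Our Contributions:}
We prove the theorem without any of these three results. Two observations take their place.

First, we count the columns of the thresholded matrix that contain \emph{any} deviant entry, instead of estimating variances. There are very few, so the matrix consists of copies of $k$ well separated vectors and some outliers. Every clustering of small cost tells these vectors apart. All we need about Lloyd's algorithm is that it never raises the cost.

Second, a single union bound compares observed and expected word frequencies on \emph{every} large set of documents. It applies in particular to the sets the algorithm selects, so the conditioning created by earlier steps never has to be examined. The same lemma locates the thresholds, identifies the catchwords and bounds the final error.

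\paragraph{Problem Definition:}
We keep the notation of \cite{BBK}. There are $d$ words and $k$ topics, and the topics are the columns of a $d\times k$ column-stochastic matrix $\bM$. The corpus has $2s$ i.i.d.\ documents, which the algorithm splits into two halves. Document $j$ draws a probability vector $W_{\cdot,j}$ of topic weights from a fixed distribution, and then draws $m$ words independently from $P_{\cdot,j}=\bM W_{\cdot,j}$. We observe only $\bA$, where $mA_{ij}$ is the number of times word $i$ occurs in document $j$. The task is to estimate $\bM$ up to the order of its columns.

\section{Previous Results}
Provable topic recovery began with pure documents \cite{PRTV}, and was later achieved for admixtures with anchor words \cite{AGM} or Dirichlet weights \cite{AFHKL}. The result we reprove is the following. Its terms are defined in Section~\ref{sec:main}, and $\Omega^*$ suppresses a factor logarithmic in $dsk/\df$.

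\begin{theorem}[\cite{BBK}]\label{thm:old}
Given the Dominant Topic, Catchwords and No-Local-Min assumptions, the output of TSVD satisfies $\sum_{i,l}|M_{il}-\hat M_{il}|\in O(k\delta)$ with probability at least $1-\df$ when
$$s\in\Omega^*\left(\frac1{w_0}\left(\frac{k^6m^2}{\alpha^2p_0^2}+\frac{m^2k}{\eps_0^2\delta^2\alpha p_0}+\frac d{\eps_0\delta^2}\right)\right).$$
\end{theorem}

We know of no other analysis of TSVD that yields this theorem. A related algorithm for non-negative matrix factorization is studied in \cite{BGKP}, and \cite[Chapter 9]{BHK} treats a variant of the model by a different procedure.

We use no lemma of \cite{BBK}, but we keep several of its ideas: unimodality prevents a rarely attained threshold from splitting a topic, a catchword has an admissible threshold in the middle of its frequency gap, the thresholds sum to $O(km)$, and nearly pure documents control the order statistics that reveal the catchwords. A union bound over sets of documents also appears in the last step of \cite{BBK}. Control of averages over all large subsets later became the heavy noise model of \cite{BGKP} and the subset smoothing of \cite{BK}.

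Our clustering argument is assembled from standard parts. Splitting the $k$-means cost along the SVD subspace is due to Drineas et al.\ \cite{DFKVV}. Matching centers by a cost comparison appears in \cite{KK} and in its simplification by Awasthi and Sheffet \cite{AS}, who also allow the Frobenius norm. The monotonicity of Lloyd's algorithm is used in a similar way in \cite{LZZ}.

\section{Learning Topics with TSVD}\label{sec:main}
We recall the model and the algorithm of \cite{BBK}, and then state the theorem with explicit constants.

\subsection{Assumptions: Dominant topics, catchwords and no local minima}
The parameters $\alpha,\delta,p_0,\eps_0\in(0,1]$ and $\beta,\rho\ge0$ satisfy
\begin{equation}\label{eq:par}
\beta+\rho\le(1-\delta)\alpha,\qquad \alpha+2\delta\le0.5,\qquad\delta\le0.08 .
\end{equation}

\noindent{\bf Dominant Topic Assumption:}
(a) Each document $j$ has a topic $l(j)$ of weight at least $\alpha$, and its other weights are at most $\beta$. We write $T_l=\{j:l(j)=l\}$ and $w_0=\min_l\prob(j\in T_l)>0$.
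(b) For each $l$, at least an $\eps_0w_0$ fraction of the documents are \emph{nearly pure} for $l$, meaning that $W_{lj}\ge1-\delta$. Such documents lie in $T_l$.\footnote{Part (b) is a property of the sample, so by a failure probability we mean the probability that (b) holds and the assertion fails. In \cite{BBK} each half is simply taken to contain its exact share of every $T_l$ and of the nearly pure documents. That convention makes Lemma~\ref{lem:size} unnecessary and does not affect the rest of our proof.}

\medskip\noindent{\bf Catchwords Assumption:}
Some disjoint sets of words $S_1,\dots,S_k$ satisfy, for all $l'\ne l$ and $i\in S_l$,
\begin{equation}\label{eq:catch}
M_{il'}\le\rho M_{il},\qquad \sum_{i'\in S_l}M_{i'l}\ge p_0,\qquad m\delta^2\alpha M_{il}\ge8\ln\frac{20}{\eps w_0}.
\end{equation}
Here, for a constant $c_0\ge1$,
\begin{equation}\label{eq:eps}
\eps=\min\left(\frac{\alpha p_0}{900c_0^2k^3m},\ \frac{\eps_0\delta\sqrt{\alpha p_0}}{640m\sqrt k}\right).
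\end{equation}

\noindent{\bf No-Local-Min Assumption:}
The numbers $p_i(\zeta,l)=\prob(mA_{ij}=\zeta,\ j\in T_l)$ satisfy
\begin{equation}\label{eq:nlm}
p_i(\zeta,l)>\min\big(p_i(\zeta-1,l),\,p_i(\zeta+1,l)\big)\qquad(1\le\zeta\le m-1).
\end{equation}

\noindent{\bf Relative sizes of parameters:}
Since $\rho$ is only an upper bound, we may increase it if necessary so that
\begin{equation}\label{eq:norm}
\beta+\rho\ge\alpha/3 .
\end{equation}
All the assumptions remain true, so no topic model is excluded. The only effect is to cap the constant $\gamma$ in Step 5 below. This normalization is not stated in \cite{BBK}, but one is needed. The constant $\gamma$ is undefined when $\beta=\rho=0$, and Theorem~\ref{thm:old} can fail if $\gamma$ is computed from a very small $\beta+\rho$ (Section~\ref{sec:example}).

\subsection{The TSVD Algorithm}
Let $r=\lfloor\eps_0w_0s/2\rfloor$ and $\gamma=\dfrac{1-2\delta}{(1+\delta)(\beta+\rho)}$.
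\begin{enumerate}
\item Split the documents at random into a first and a second half, each of size $s$.
\item {\bf Thresholding.} Let $\zeta_i$ be the largest $\zeta\in\{0,\dots,m\}$ such that, in the first half, at least $w_0s/2$ documents have $mA_{ij}>\zeta$ and at most $3\eps w_0s$ have $mA_{ij}=\zeta$. Call word $i$ \emph{active} if $\zeta_i$ exists and $\zeta_i\ge8\ln(20/\eps w_0)$. For $j$ in the second half, put $B_{ij}=\sqrt{\zeta_i}$ if $i$ is active and $mA_{ij}>\zeta_i$, and $B_{ij}=0$ otherwise.
\item {\bf SVD.} Compute a best approximation $\bB^{(k)}$ to $\bB$ of rank at most $k$.
\item {\bf Identify Dominant Topics.} Take an approximately optimal $k$-means partition for the columns of $\bB^{(k)}$. Starting from it, run Lloyd's algorithm on the columns of $\bB$. Call the resulting clusters $R_1,\dots,R_k$.
\item {\bf Identify Catchwords.} Let $g(i,l)$ be the $r$th largest of the $A_{ij}$, $j\in R_l$. Let $J_l$ consist of the words $i$ with $g(i,l)>\frac4{m\delta^2}\ln(20/\eps w_0)$ and $g(i,l)>\gamma\,g(i,l')$ for all $l'\ne l$.
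\item {\bf Find Topic Vectors.} Output as $\hat M_{\cdot,l}$ the mean of $A_{\cdot,j}$ over the $r$ documents of the second half with the largest $\sum_{i\in J_l}A_{ij}$.
\end{enumerate}
Neither $c_0$ nor the approximation ratio in Step 4 is given a value in \cite{BBK}. We allow any ratio up to $c_0^2k^2$. For instance, a $10$-approximation, as used in \cite{AS}, will do if $c_0\ge4$. Lloyd's algorithm may run for any positive number of rounds, and all ties may be broken arbitrarily.

\subsection{Topic recovery}
\begin{theorem}[Main Theorem]\label{thm:main}
Suppose the Dominant Topic, Catchwords and No-Local-Min assumptions hold, with $\rho$ normalized as in \eqref{eq:norm}. Let $0<\df<1$ and
\begin{equation}\label{eq:s}
s\ge\frac1{w_0}\left(\frac8\eps\ln\frac{10dm}{\df}+\frac{2d}{\eps_0}\right).
\end{equation}
Then with probability at least $1-\df$, after the columns of $\hat M$ are suitably ordered,
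$$\sum_{i,l}|M_{il}-\hat M_{il}|\le38k\delta .$$
\end{theorem}

By \eqref{eq:eps}, condition \eqref{eq:s} asks for
$$s\in\Omega^*\left(\frac1{w_0}\left(\frac{k^3m}{\alpha p_0}+\frac{m\sqrt k}{\eps_0\delta\sqrt{\alpha p_0}}+\frac d{\eps_0}\right)\right),$$
where $\ln m$ is absorbed because $m\le s$. Each term is at most its counterpart in Theorem~\ref{thm:old}, which therefore follows. The informal argument in \cite{BBK} that the last term needs a factor $1/\delta^2$ does not count the $m$ words in each document, and \eqref{eq:catch} forces $m\ge1/\delta^2$.

Appendix~\ref{sec:line} states the lemmas, and Appendix~\ref{sec:proofs} contains all the proofs.

\section*{Conclusion}
Under the assumptions of \cite{BBK}, thresholding already does most of the clustering, since it maps nearly every document to one of $k$ vectors. The SVD and Lloyd's algorithm only have to preserve this structure. The guarantee for TSVD then follows from Chernoff bounds and counting.

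\appendix
\section{Line of Proof}\label{sec:line}
Only the first three lemmas involve probability. Everything after them is deterministic. Put
$$\tau=\eps w_0,\qquad\theta=\frac2m\ln\frac{20}\tau,\qquad N=22km\tau s,\qquad\lambda_i=\max_lM_{il},\qquad h_i=\max(2\lambda_i,4\theta).$$
Then $P_{ij}\le\lambda_i$, $\sum_i\lambda_i\le k$, $m\theta\ge2$ and $mh_i\ge8$. A word is active when $\zeta_i/m\ge4\theta$, and the first test in Step 5 reads $\delta^2g(i,l)>2\theta$. For a catchword $i\in S_l$, the assumptions give
\begin{equation}\label{eq:gap}
\delta^2\alpha M_{il}\ge4\theta,\qquad P_{ij}\ge\alpha M_{il}\ \ (j\in T_l),\qquad P_{ij}\le(\beta+\rho)M_{il}\ \ (j\notin T_l).
\end{equation}
From \eqref{eq:s} and $\eps\le\eps_0/640$ we get
\begin{equation}\label{eq:r}
\tau s\ge\max(1,\log_2d),\qquad r\ge d,\qquad r\ge\eps_0w_0s/3\ge200\tau s .
\end{equation}
The two terms of \eqref{eq:eps} then give, respectively,
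\begin{equation}\label{eq:N}
\tau s\le N\le\frac{\alpha p_0w_0s}{40c_0^2k^2},\qquad N\le\frac r2\,\delta\sqrt{kp_0}.
\end{equation}

\subsection{General Facts}
\begin{lemma}\label{lem:size}
Except with probability $3ke^{-\tau s}$, for every $l$, each half has at least $0.9w_0s$ documents of $T_l$, and the second half has at least $1.8r$ documents nearly pure for $l$.
\end{lemma}

Write $a\prec b$ if $0\le a<b$ and $(b-a)^2\ge\theta b$. One should think of this as a gap that sampling noise rarely crosses. Since $(b-a)^2/b=(b-a)(1-a/b)$, the relation is preserved when $a\ge0$ is lowered or $b$ is raised. For a set $J$ of words and a set $L$ of documents, let
$$A(J,L)=\frac1{|L|}\sum_{j\in L}\sum_{i\in J}A_{ij},$$
and define $P(J,L)$ in the same way.

\begin{lemma}[Averages]\label{lem:avg}
Except with probability $5e^{-\tau s/2}$, the following hold simultaneously for all $i,a,b,J,L,\lambda$.
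\begin{enumerate}
\item[(i)] If $a\prec b$, then fewer than $\tau s$ documents have $P_{ij}\le a$ and $A_{ij}\ge b$, and fewer than $\tau s$ have $A_{ij}\le a$ and $P_{ij}\ge b$.
\item[(ii)] If $|L|=r$, $P(J,L)\le\lambda$ and $\delta^2\lambda\ge2\theta$, then $|A(J,L)-P(J,L)|\le\delta\lambda$.
\end{enumerate}
\end{lemma}

\subsection{Properties of Thresholding}
By \eqref{eq:nlm}, once $p_i(\cdot,l)$ fails to increase at some step, it decreases at every later step. So it is unimodal, and we fix a mode $z_{il}$. Say that a document $j\in T_l$ is on the \emph{wrong side} of $(i,\zeta)$ if exactly one of $mA_{ij}$ and $z_{il}$ exceeds $\zeta$.

\begin{lemma}\label{lem:side}
Except with probability $d(m+1)e^{-\tau s/8}$, the following holds for all $i$ and all $\zeta\in\{0,\dots,m\}$. If at most $3\tau s$ documents of the first half have $mA_{ij}=\zeta$, then at most $10mh_i\tau s$ documents of the corpus have $A_{ij}<h_i$ and are on the wrong side of $(i,\zeta)$.
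\end{lemma}

The sets $S_l$ are disjoint and nonempty, so $k\le d$. The three failure probabilities therefore sum to at most $10dm\,e^{-\tau s/8}\le\df$. \emph{In all later statements we assume the conclusions of Lemmas \ref{lem:size}--\ref{lem:side}.}

Call a document \emph{regular} if there is no active $i$ for which it is on the wrong side of $(i,\zeta_i)$. Let $\mu_l\in\mathbb R^d$ have $i$th entry $\sqrt{\zeta_i}$ if $i$ is active and $z_{il}>\zeta_i$, and $0$ otherwise. By these definitions,
$$B_{\cdot,j}=\mu_l\quad\text{for every regular $j\in T_l$ in the second half.}$$

\begin{lemma}[Almost all columns are exact]\label{lem:exact}
(i) At most $N$ documents are not regular. (ii) For $l\ne l'$, we have $\|\mu_l-\mu_{l'}\|_2\ge\Delta:=\sqrt{\alpha p_0m}$.
\end{lemma}

\subsection{Clusters and Catchwords}
\begin{lemma}\label{lem:cluster}
The clusters can be numbered so that each $R_l$ contains all regular documents of $T_l$ in the second half. In particular $|R_l|\ge w_0s/2\ge r$, so Step 5 is well defined.
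\end{lemma}

When $k$ is large, $N$ may exceed $r$, and a few topics could lose their nearly pure documents to other clusters. Call topic $l$ \emph{intact} if at most $r/2$ documents of $T_l$ in the second half lie outside $R_l$.

\begin{lemma}\label{lem:catch}
(i) If $l$ is intact, then $S_l\subseteq J_l$. (ii) If $i\in J_l$ and $l'\ne l$ is intact, then $M_{il'}<\frac34\lambda_i$.
\end{lemma}

The theorem follows by comparing the documents chosen in Step 6 with $r$ nearly pure ones.

\section{Proofs of Correctness}\label{sec:proofs}
Let $X$ be a sum of independent $0/1$ variables, or a hypergeometric variable. The Chernoff bounds \cite[Theorems 2.1, 2.8, 2.10]{JLR} give $\prob(X\ge EX+t)\le e^{-t^2/(2(EX+t))}$ and $\prob(X\le EX-t)\le e^{-t^2/(2EX)}$ for $t>0$. Hence, for $0\le a<b$,
\begin{equation}\label{eq:ch}
\prob(X\ge b)\le e^{-(b-a)^2/(2b)}\ \text{ if }EX\le a,\qquad
\prob(X\le a)\le e^{-(b-a)^2/(2b)}\ \text{ if }EX\ge b .
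\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:size}]
The number of documents of $T_l$ in a half is binomial with mean at least $w_0s$. Given the corpus, the number of documents nearly pure for $l$ in the second half is hypergeometric with mean at least $\eps_0w_0s\ge2r$. Each of these $3k$ counts falls below $0.9$ times its mean with probability at most $e^{-\eps_0w_0s/200}\le e^{-\tau s}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
Condition on $\bW$, and fix $J$ and $L$ with $|L|=n$. Then $mnA(J,L)$ is a sum of $mn$ independent indicators and has mean $mnP(J,L)$. By \eqref{eq:ch}, each of the events
\begin{equation}\label{eq:bad}
A(J,L)\prec P(J,L),\qquad P(J,L)\prec A(J,L)
\end{equation}
has probability at most $e^{-mn\theta/2}=(\tau/20)^n$. Consider all pairs $(J,L)$ with $n\ge\tau s$ in which $|J|=1$ or $n=r$. For given $n$ there are $\binom{2s}n\le(2e/\tau)^n$ choices of $L$ and, by \eqref{eq:r}, at most $2^n$ choices of $J$. So the probability that any such pair has one of the events \eqref{eq:bad} is at most
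$$2\sum_{n\ge\tau s}(e/5)^n\le5e^{-\tau s/2}.$$
Suppose none does. If (i) failed, the offending documents would form a set $L$ for which $(\{i\},L)$ has one of the events \eqref{eq:bad}. For (ii), note that $a\prec a+\delta\lambda$ whenever $0\le a\le\lambda$, because $\delta^2\lambda^2\ge2\theta\lambda$. Apply this with $a$ the smaller of $A(J,L)$ and $P(J,L)$.
\end{proof}

\subsection{Counting the irregular documents}
\begin{proof}[Proof of Lemma \ref{lem:side}]
Fix $(i,\zeta)$ and let $\pi=\sum_lp_i(\zeta,l)$. If $\pi\ge4\tau$, then by \eqref{eq:ch} the hypothesis of the lemma holds with probability at most $e^{-\tau s/8}$.

Suppose $\pi<4\tau$. If the count $x=mA_{ij}$ puts a document of $T_l$ on the wrong side, then $\zeta$ lies weakly between $x$ and the mode $z_{il}$, so $p_i(x,l)\le p_i(\zeta,l)$. Sum this over $l$ and over all such $x<mh_i$. The expected number of documents counted in the conclusion is then at most $2s(mh_i+1)\pi\le9mh_i\tau s$. By \eqref{eq:ch}, the conclusion fails with probability at most $e^{-mh_i\tau s/20}\le e^{-\tau s/8}$. A union bound over $(i,\zeta)$ finishes the proof.
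\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exact}]
(i) Let $i$ be active. Since $P_{ij}\le h_i/2\prec h_i$ for all $j$, Lemma~\ref{lem:avg}(i) shows that fewer than $\tau s$ documents have $A_{ij}\ge h_i$. At least $w_0s/2\ge\tau s$ have $A_{ij}>\zeta_i/m$. So $h_i>\zeta_i/m\ge4\theta$, which means that $h_i=2\lambda_i$. By Lemma~\ref{lem:side}, at most
$$10mh_i\tau s+\tau s\le22m\lambda_i\tau s$$
documents are on the wrong side of $(i,\zeta_i)$. Sum over the active words, using $\sum_i\lambda_i\le k$.

(ii) Let $i\in S_l$, $u=\alpha M_{il}$ and $\eta=\lfloor(1-\delta/2)um\rfloor/m$. By \eqref{eq:gap}, $\delta^2u\ge4\theta\ge8/m$. Hence $u-\eta\ge\delta u/2$ and $\eta-(1-\delta)u\ge\delta u/2-1/m\ge(1-\delta/4)\delta u/2$. The squares of these two gaps are at least $\theta u$ and $(1-\delta/2)\theta u\ge\theta\eta$ respectively, so
$$(1-\delta)u\prec\eta\prec u .$$
By \eqref{eq:par}, \eqref{eq:gap} and Lemma~\ref{lem:avg}(i), fewer than $\tau s$ documents in $T_l$ have $A_{ij}\le\eta$, and fewer than $\tau s$ outside $T_l$ have $A_{ij}\ge\eta$. With Lemma~\ref{lem:size}, this shows that $\zeta=m\eta$ meets both counting conditions of Step 2. Thus $\zeta_i/m\ge\eta\ge u/2\ge4\theta$, and $i$ is active.

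Now discard the irregular documents and the documents outside $T_l$ with $A_{ij}\ge\eta$. By \eqref{eq:N}, this removes at most $N+\tau s<w_0s/2$ documents. So some document with $mA_{ij}>\zeta_i$ remains. It is regular and lies in $T_l$, so $z_{il}>\zeta_i$. For each $l'\ne l$, some document of $T_{l'}$ also remains. It is regular and has $mA_{ij}\le\zeta_i$, so $z_{il'}\le\zeta_i$. Therefore $\mu_l$ and $\mu_{l'}$ differ in coordinate $i$ by $\sqrt{\zeta_i}$, where $\zeta_i\ge m\alpha M_{il}/2$. The coordinates in $S_l$ thus contribute at least $\alpha p_0m/2$ to $\|\mu_l-\mu_{l'}\|_2^2$, and by symmetry so do those in $S_{l'}$.
\end{proof}

\subsection{Identifying Dominant Topics}
\begin{proof}[Proof of Lemma \ref{lem:cluster}]
Each $\mu_l$ occurs as the column of at least $0.9w_0s-N\ge w_0s/2$ regular documents in $\bB$. Every column of $\bB$, and hence every $\mu_l$, is non-negative with squared length at most $\sum_imA_{ij}=m$. Let $\bC$ be the matrix with columns $\mu_{l(j)}$, for $j$ in the second half. It has rank at most $k$ and differs from $\bB$ in at most $N$ columns, so $\|\bB-\bC\|_F^2\le2mN$.

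Write $\bB^{(k)}=Q\bB$ with $Q$ an orthogonal projection. The $k$-means cost of a partition is the sum of squared distances from the columns to their cluster means. By Pythagoras, the cost of the starting partition on $\bB$ is its cost on $Q\bB$ plus its cost on $\bB-Q\bB$. The first is at most $c_0^2k^2\|Q\bB-Q\bC\|_F^2$, because $Q\bC$ has at most $k$ distinct columns. The second is at most $\|\bB-\bB^{(k)}\|_F^2\le\|\bB-\bC\|_F^2$. By \eqref{eq:N}, the total is at most
$$(c_0^2k^2+1)\,2mN\le w_0s\Delta^2/10 .$$

Neither step of Lloyd's algorithm (moving centers to means, and assigning columns to nearest centers) raises the cost. So this bound holds for the last assignment of columns to centers. If none of those centers were at distance less than $\Delta/2$ from $\mu_l$, the copies of $\mu_l$ alone would cost at least $w_0s\Delta^2/8$. Hence each of the $k$ open balls of radius $\Delta/2$ about the $\mu_l$ contains a center. The balls are disjoint by Lemma~\ref{lem:exact}(ii), so each contains exactly one. All copies of $\mu_l$ are assigned to that center.
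\end{proof}

\subsection{Identifying Catchwords}
\begin{proof}[Proof of Lemma \ref{lem:catch}]
If $l$ is intact, then $R_l$ contains at least $1.3r$ documents nearly pure for $l$. All of them have $P_{ij}\ge(1-\delta)M_{il}$, and at least $0.3r\ge\tau s$ of them have $A_{ij}\le g(i,l)$. So Lemma~\ref{lem:avg}(i) gives, for every word $i$,
\begin{equation}\label{eq:low}
l\text{ intact and }g(i,l)\le a\prec b\quad\Longrightarrow\quad(1-\delta)M_{il}<b .
\end{equation}

(i) Let $i\in S_l$. Then $\delta^2M_{il}\ge8\theta$, so $(1-2\delta)M_{il}\prec(1-\delta)M_{il}$. Now \eqref{eq:low} forces
$$g(i,l)>(1-2\delta)M_{il}>2\theta/\delta^2 .$$
Let $a=(\beta+\rho)M_{il}$. By \eqref{eq:norm} and \eqref{eq:gap}, $\delta^2a\ge4\theta/3$, so $a\prec(1+\delta)a$. (This is our only use of \eqref{eq:norm}.) For $l'\ne l$, at least $r$ documents of $R_{l'}$ have $A_{ij}\ge g(i,l')$. Since $l$ is intact, at least $r/2\ge\tau s$ of them lie outside $T_l$ and so have $P_{ij}\le a$. By Lemma~\ref{lem:avg}(i), $g(i,l')<(1+\delta)a$. Hence $\gamma g(i,l')<(1-2\delta)M_{il}<g(i,l)$, and $i\in J_l$.

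(ii) Let $g=g(i,l)$. Then $\theta<\delta^2g/2<g/100$, so $0.9g\prec g$ and $0.5g\prec0.6g$. At least $r$ documents have $A_{ij}\ge g$ and $P_{ij}\le\lambda_i$, so $\lambda_i>0.9g$ by Lemma~\ref{lem:avg}(i). By \eqref{eq:par}, $\gamma\ge(1-2\delta)/\alpha\ge2$, so $g(i,l')<0.5g$. Applying \eqref{eq:low} to $l'$ gives $M_{il'}<0.6g/0.92<\frac34\lambda_i$.
\end{proof}

\subsection{Finding the Topic Vectors}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $D$ be the set of topics that are not intact. By Lemma~\ref{lem:cluster}, each of them has more than $r/2$ irregular documents, so \eqref{eq:N} gives $|D|\le\delta\sqrt{kp_0}$. As $|D|$ is an integer,
$$|D|\le|D|^2\le\delta^2kp_0 .$$
Put $\omega_i=\sum_{l\in D}M_{il}$, so that $\sum_i\omega_i=|D|$. Call $l$ \emph{good} if it is intact and $\sum_{i\in J_l}\omega_i\le\delta p_0$. The sets $J_l$ are disjoint because $\gamma\ge1$. So at most $|D|+|D|/(\delta p_0)\le2k\delta$ topics are not good. Each has $l_1$ error at most $2$, so together they contribute at most $4k\delta$. It remains to show that a good topic $l$ has error at most $34\delta$.

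Let $J=J_l$ and $\lambda=\sum_{i\in J}\lambda_i$. Since $S_l\subseteq J$, we have $\lambda\ge p_0$ and $\delta^2\lambda\ge2\theta$. By Lemma~\ref{lem:catch}(ii), for $i\in J$ the maximum $\lambda_i$ is attained at $l$ or in $D$, so $\lambda_i\le M_{il}+\omega_i$. Therefore
\begin{equation}\label{eq:score}
(1-\delta)\lambda\le\sum_{i\in J}M_{il}\le\lambda,\qquad\sum_{i\in J}M_{il'}\le\tfrac34\lambda\quad(l'\ne l).
\end{equation}
The last bound is Lemma~\ref{lem:catch}(ii) when $l'$ is intact, and when $l'\in D$ the sum is at most $\delta p_0\le\delta\lambda$.

Let $L$ be the set of $r$ documents chosen in Step 6, and let $x$ be the mean of $1-W_{lj}$ over $j\in L$. Let $U$ be a set of $r$ documents of the second half that are nearly pure for $l$. The choice of $L$ gives $A(J,L)\ge A(J,U)$. By \eqref{eq:score} and Lemma~\ref{lem:avg}(ii), applied to $L$ and to $U$,
$$\Big(1-\frac x4\Big)\lambda\ \ge\ P(J,L)\ \ge\ P(J,U)-2\delta\lambda\ \ge\ (1-\delta)^2\lambda-2\delta\lambda\ \ge\ (1-4\delta)\lambda .$$
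So $x\le16\delta$. The mean $\bar P$ of the columns $P_{\cdot,j}$, $j\in L$, is a mixture of topics with weight $1-x$ on topic $l$. Hence $\|\bar P-M_{\cdot,l}\|_1\le2x\le32\delta$.

Finally, $\hat M_{\cdot,l}$ and $\bar P$ are probability vectors, and $\delta^2\ge2\theta$ by \eqref{eq:gap}. Lemma~\ref{lem:avg}(ii), with $1$ in place of $\lambda$, gives
$$\|\hat M_{\cdot,l}-\bar P\|_1=2\max_{J'\subseteq[d]}|A(J',L)-P(J',L)|\le2\delta .$$
Thus $\|\hat M_{\cdot,l}-M_{\cdot,l}\|_1\le34\delta$.
\end{proof}

\subsection{Why $\gamma$ must be capped}\label{sec:example}
This example is not part of the proof. It shows that \eqref{eq:norm} cannot simply be omitted from either theorem.

Fix any $0<\delta\le0.08$. Take $k=d=2$, $M_{\cdot,1}=(1-\frac1m,\frac1m)$ and $M_{\cdot,2}=(\frac1m,1-\frac1m)$, and let each document be purely on a uniformly random topic. Set
$$S_l=\{l\},\qquad\alpha=\tfrac13,\qquad\beta=0,\qquad\rho=\tfrac1{m-1},\qquad p_0=w_0=\tfrac12,\qquad\eps_0=\tfrac14 .$$
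For large $m$, \eqref{eq:par} and \eqref{eq:catch} hold, since $1/\eps=O(m/\delta)$. Condition \eqref{eq:nlm} holds because binomial distributions are strictly log-concave. Fix such an $m$ and let $s\to\infty$. The Dominant Topic assumption and the statements below then hold with probability tending to $1$.

Under either topic, each word occurs at least twice in a document with probability greater than $1/4$, since $1-2/e>1/4$ and $m$ is large. Lemmas \ref{lem:size}--\ref{lem:cluster} do not use \eqref{eq:norm}. So for all $i$ and $l$, the cluster $R_l$ has at least $s/8-N\ge s/16\ge r$ documents with $A_{ij}\ge2/m$, and $g(i,l)\ge2/m$. But $\gamma>m/2$ for these parameters, so $J_1=J_2=\emptyset$.

All documents now tie in Step 6. If ties are broken by index, then $\hat M_{\cdot,1}=\hat M_{\cdot,2}$, and the total error is at least $2-4/m$, however small $\delta$ is. Raising $\rho$ to $\alpha/3$ brings the same corpus under Theorem~\ref{thm:main}.

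\end{document}
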